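\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\median}{\mathrm{median}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Limits of Local Binning Medians under\\ Huber's $\epsilon$-contamination Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study H\"older regression on a grid of $n$ points in $[0,1]^d$, with Gaussian noise and an $\epsilon$ fraction of arbitrary outliers. Du, Wang, Balakrishnan, Ravikumar and Singh (2018) proposed to take medians over equal cubic bins and then smooth them. They claimed that this attains the minimax rate $n^{-2\beta/(2\beta+d)}+\epsilon^2$ for every smoothness $\beta$. We determine the best rate over all bin sizes and all linear post-processing maps. For $\beta>1$, $\epsilon\le1/4$ and a fixed H\"older radius, it is
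\[
n^{-\frac{2\beta}{2\beta+d}}+\epsilon^2+\min\bigl\{n^{-8/d},\,\epsilon^{\frac{2\beta}{2\beta+d}}\bigr\}.
\]
Thus linear post-processing can be made minimax for all such $\beta$ and $\epsilon$ if and only if $d\le8$. The obstruction is a cubic term in the expected median, which a nonlinear post-processing step removes. A second lower bound allows arbitrary post-processing. When the regression function is a median of the outlier distribution, $\epsilon^2$ disappears from the minimax rate. However, the best estimator that ignores the order of the responses inside bins of side at least two pays an additional $\min\{\epsilon^2,n^{-2/d}\}$. Our main tool for the first result is an expansion of the expected median to every order, with constants free of the bin size.
\end{abstract}

\section{Introduction}

Consider nonparametric regression on the fixed design $x_i=i/p$, $i\in[p]^d$, which has $n=p^d$ points. In the contamination model of \citet{huber1964}, the responses are independent and
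\[
y_i\sim(1-\epsilon)N(f(x_i),1)+\epsilon Q_i ,
\]
where the distributions $Q_i$ are arbitrary. We wish to estimate $f$ in squared $L_2([0,1]^d)$ norm. For H\"older smoothness $\beta$, no estimator can beat the rate $n^{-2\beta/(2\beta+d)}+\epsilon^2$.

\citet{du2018} proposed an appealing two-step method for this problem. The first step replaces the responses in each small cubic bin by their median. The second step passes the medians to an ordinary smoother, which need not be robust. They analyze two linear smoothers, and their Theorem~3 asserts that local polynomial regression attains the minimax rate for all $\beta>1$ and $d$.

That theorem prescribes about $\sqrt n/\log^{1/4}n$ bins along each axis. For $d\ge3$ this gives more bins than observations. It is natural to hope that another bin size, or a smoother designed for binned data, repairs the statement. In this paper we find out exactly how far such repairs can go.

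\paragraph{Our contributions:}
We first optimize over the bin size and over all linear post-processing maps, which may be non-local and may know every parameter of the problem. For $\beta>1$, $\epsilon\le1/4$ and a fixed H\"older radius $L$, the best risk is of order
\begin{equation}\label{eq:intro}
n^{-\frac{2\beta}{2\beta+d}}+\epsilon^2+\min\bigl\{n^{-8/d},\,\epsilon^{\frac{2\beta}{2\beta+d}}\bigr\}
\end{equation}
(Theorem~\ref{thm:exact}). If $d\le8$, the last term is harmless, and we give a simple smoother that attains the minimax rate. If $d\ge9$ and $\beta>4d/(d-8)$, every linear smoother misses that rate throughout the range $1/n\ll\epsilon\ll n^{-4/d}$. We also obtain the dependence on $L$: for $L\asymp p^\lambda$ with $0\le\lambda<1$, the critical dimension is $8-6\lambda$. Linearity is essential, since a nonlinear function of the same medians is minimax in every dimension (Theorem~\ref{thm:nonlinear}).

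We then exhibit a loss that no post-processing can undo. Call the outliers \emph{balanced} if $f(x_i)$ is a median of $Q_i$ for all $i$. The outliers at $\pm100$ in the simulations of \citet{du2018} are of this kind. For balanced outliers and the same range of parameters, the minimax rate improves to $n^{-2\beta/(2\beta+d)}$. But the best estimator that sees only the unordered responses in each bin, for bins of side at least two, has risk of order
\[
n^{-\frac{2\beta}{2\beta+d}}+\min\{\epsilon^2,\,n^{-2/d}\}
\]
(Theorem~\ref{thm:balanced-rate}). The lower bound covers medians, trimmed means, $M$-estimates and even the full empirical distribution of each bin. For constant $\epsilon>0$, the loss is polynomial as soon as $d\ge3$ and $\beta>d/(d-2)$.

\subsection{Related work}

Smoothing of bin medians was studied for $d=1$ by \citet{brown2008} and \citet{cai2009}, and on multivariate grids by \citet{levine2017}. These works concern i.i.d.\ errors and prove positive results. Like \citet{du2018}, they control the binning error by a first-order bound, which is at best of the order of the bin width. \citet{arias2009} prove lower bounds for median filters, where the difficulty is caused by edges. We know of no earlier lower bound that holds for all linear smoothers of bin medians, or for all symmetric bin summaries, and exceeds the minimax rate. The classical lower bounds for linear estimators \citep{donoho1998} rest on spatial inhomogeneity and give no gap on H\"older classes.

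Other robust regression methods include regression depth \citep{gao2020}, local Huber fits \citep{zhao2023} and local-entropy procedures \citep{li2026}. The last of these papers quotes the minimaxity claim of \citet{du2018} without a restriction on $d$. \citet{diakonikolas2026} find the optimal rate for linear regression when only responses are contaminated.

Several of our ingredients have classical sources. For a nearly standard normal population, the mean exceeds the median by about one sixth of the third cumulant \citep{haldane1942}; this is the limit of our cubic coefficient for large bins. Our remainder bound uses the half-plane property of elementary symmetric polynomials \citep[see][]{choe2004}. The lower bound for balanced outliers uses moment matching in the tradition of \citet{lepski1999}, together with an envelope of Gaussian densities as in \citet{diakonikolas2026}. Conditional medians can be estimated at the usual nonparametric rate under density assumptions \citep{chaudhuri1991}. To allow atoms, we borrow the idea of fitting a polynomial through local medians of residuals from \citet{kane2017}.

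\subsection{Function Classes and Estimator Classes}

\begin{defn}
Let $\ell=\lceil\beta\rceil-1$. The class $\Lambda(\beta,L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose partial derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$ in the sup norm.
\end{defn}

\citet{du2018} normalize this class slightly differently, which affects only constants below. Following them, we work at confidence $0.9$. The \emph{risk} of $\hat f$ is the infimum of the numbers $r$ such that $\prob(\|\hat f-f\|_2^2\le r)\ge0.9$ for all $f\in\Lambda(\beta,L)$ and all $(Q_i)$. The smallest risk over all estimators is $R^*$. Uncontaminated data are part of the model, since $Q_i=N(f(x_i),1)$ is allowed.

For a side length $k\in[p]$, put $m=\lfloor p/k\rfloor$, $s=k^d$ and $w=k/p$. Bin $j\in[m]^d$ is the cube $\prod_{l=1}^d((j_l-1)w,j_lw]$. It contains $s$ design points, whose average is denoted $c_j$. If $k$ does not divide $p$, the remaining points are discarded. Let $z_j$ be the median of the responses in bin $j$, with the two middle values averaged when $s$ is even. Let $\bar f_j$ be the average of $f$ over the design points of the bin.

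\begin{defn}
A \emph{linear post-processing} of the bin medians is an estimator $\hat f=g_0+\sum_jz_jg_j$, where $g_0$ and the $g_j$ are deterministic elements of $L_2([0,1]^d)$. They may depend on $n,k,\epsilon,\beta,L$. We write $\Rlin$ for the infimum of the risk over all $k\in[p]$ and all such estimators.
\end{defn}

Unless stated otherwise, we fix $\gamma\in(0,1)$ and assume that
\begin{equation}\label{eq:assume}
\beta>1,\qquad 0\le\epsilon\le1/4,\qquad 1\le L\le p^{1-\gamma},\qquad n\ge n_0(d,\beta,\gamma).
\end{equation}
The bound on $L$ says that $f$ changes by much less than the noise level between neighboring design points. The positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d,\beta,\gamma$ unless we say otherwise. We write $\phi,\Phi$ for the standard normal density and distribution function, and set
\[
\psi(t)=L^{\frac{2d}{2\beta+d}}\,t^{\frac{2\beta}{2\beta+d}} .
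\]
Thus $\psi(1/n)$ is the usual rate without outliers.

\section{Two Natural Smoothers and Their Biases}\label{sec:natural}

In this section the data are uncontaminated and $k\ge2$. Let
\[
\tau=\frac{k^2-1}{12p^2}\in\Bigl[\frac{w^2}{16},\frac{w^2}{12}\Bigr]
\]
be the variance of one coordinate over the design points of a bin.

\paragraph{Example I: Medians Placed at Corners}
\citet{du2018} regard $z_j$ as an observation of $f$ at the upper corner of bin $j$. If $f(x)=x_1$, then $z_j$ is symmetric about $f(c_j)$, so it is off by $(k-1)/(2p)$. A local polynomial fit passes this offset on. The squared bias is at least of order $n^{-2/d}$, which is too large for smooth classes once $d\ge3$.

\paragraph{Example II: Medians Placed at Centers}
Moving $z_j$ to $c_j$ removes this offset. But for $f(x)=x_1^2$, Lemma~\ref{lem:main} below gives $\E z_j=f(c_j)+\tau+O(w^3)$. For narrow bins the squared bias is of order $w^4\ge n^{-4/d}$, which is too large for smooth classes once $d\ge5$.

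\medskip
Both biases are linear in $f$, so a better linear smoother can cancel them. The next bias is not linear, and we will see that the sequence of repairs ends there.

\section{The Expected Local Binning Median}

For $\theta\in\mathbb R^s$ and $\xi\sim N(0,I_s)$, let $M(\theta)=\E\,\median(\theta+\xi)$. This is a smooth function of $\theta$. Let $M_l$ be the homogeneous part of degree $l$ in its Taylor series at zero. Let $\nu_s$ be the second moment of a middle order statistic of $\xi$, and let $\bar\theta$ be the average of the entries of $\theta$.

\begin{lem}\label{lem:main}
Let $s\ge1$ and $\norm\theta_\infty\le1$.
\begin{enumerate}
\item[(a)] For each $N\ge1$, we have $|M(\theta)-\sum_{l<N}M_l(\theta)|\le C_N\norm\theta_\infty^N$, where $C_N$ depends only on $N$.
\item[(b)] $M_l=0$ for even $l$, and $M_1(\theta)=\bar\theta$. For $s\ge3$,
\[
M_3(\theta)=-\frac{\kappa_s}{s}\sum_{i=1}^s(\theta_i-\bar\theta)^3,
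\qquad
\kappa_s=\frac{s^2(1-\nu_s)}{6(s-1)(s-2)}\ge\frac{1-\nu_3}{6}>0 .
\]
\item[(c)] $\Var(\median(\theta+\xi))\le C/s$ for an absolute constant $C$.
\end{enumerate}
\end{lem}

The point of (a) is that $C_N$ does not depend on $s$. Differentiating the Gaussian density would give a bound in terms of $\norm\theta_2$, which is too weak for large bins.

Our hard example is $f(x)=ax_1x_2$. At the design point $c_j+u$ of bin $j$,
\[
f(c_j+u)-f(c_j)=a(c_{j,2}u_1+c_{j,1}u_2+u_1u_2).
\]
Under the uniform distribution on the bin, $u_1$ and $u_2$ are independent and symmetric with variance $\tau$. The right side therefore has mean zero and third moment $6a^3\tau^2c_{j,1}c_{j,2}$. For uncontaminated data, $d,k\ge2$ and $0\le aw\le1$, Lemma~\ref{lem:main} gives
\begin{equation}\label{eq:shrink}
\E z_j=\bigl(a-6\kappa_s\tau^2a^3\bigr)\,c_{j,1}c_{j,2}+O\bigl((aw)^5\bigr).
\end{equation}
To this order, binning keeps the shape of $f$ and shrinks it by a factor that depends on the unknown amplitude $a$.

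\section{Post-processing That Accounts for Binning}

\subsection{Linear Post-processing by Fitting Bin Averages}

Lemma~\ref{lem:main} suggests treating $z_j$ as an observation of $\bar f_j$. Algorithm~\ref{alg} does this.

\begin{algorithm}[h]
\caption{Piecewise polynomial fit to bin medians}\label{alg}
\begin{algorithmic}[1]
\STATE Set $k=4$ if $\epsilon\le1/p$, and $k=\lceil\log^2n\rceil$ otherwise. Compute the medians $z_j$.
\STATE Partition $[0,1]^d$ into cubes $B$ of side $h=1/\lceil(L^2n)^{1/(2\beta+d)}\rceil$.
\STATE For each $B$, find the polynomial $P_B$ of degree at most $\ell$ that minimizes $\sum_{j:\,\mathrm{bin}\ j\subset B}(z_j-\bar P_j)^2$.
\STATE \textbf{Output}: the function $Sz$ that equals $P_B$ on each $B$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:linear}
Under \eqref{eq:assume}, the estimator $Sz$ is a linear post-processing with risk at most
\[
C\bigl(\psi(1/n)+\epsilon^2+L^6n^{-8/d}\bigr).
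\]
\end{thm}

\subsection{Nonlinear Post-processing}

Let $F(g)$ be the vector of expected bin medians for uncontaminated data with regression function $g$. Fix a sequence in $\Lambda(\beta,L)$ that is dense in the sup norm. Let $\check f$ be its first element that minimizes $\norm{Sz-SF(g)}_2$ over the sequence to within $\sqrt{\psi(1/n)}$.

\begin{thm}\label{thm:nonlinear}
Under \eqref{eq:assume}, the risk of $\check f$ is at most $C(\psi(1/n)+\epsilon^2)$, and $R^*\asymp\psi(1/n)+\epsilon^2$.
\end{thm}

\begin{rem}
So the minimax rate stated by \citet{du2018} for these H\"older classes is correct, and the medians contain enough information to attain it. The role of $\check f$ is to show that the linearity assumption in Section~\ref{sec:lin} cannot be dropped. We make no claim about its running time.
\end{rem}

\section{Lower bounds}

\subsection{Linear Post-processing}\label{sec:lin}

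The last term of Theorem~\ref{thm:linear} is already forced by a one-parameter family without outliers. The next theorem does not need \eqref{eq:assume}.

\begin{thm}\label{thm:oneparam}
Let $d\ge2$, $\gamma\in(0,1)$, $2\le k\le p$ and $0<a\le p^{1-\gamma}/k$. Suppose that a linear post-processing of the medians of bins of side $k$ satisfies $\prob(\|\hat f-f\|_2^2\le r)\ge0.9$ on uncontaminated data, for every $f(x)=tax_1x_2$ with $0\le t\le1$. Then
\[
r\ge c\,a^6(k/p)^8,
\]
where $c>0$ depends only on $d$ and $\gamma$.
\end{thm}

The remaining option is $k=1$. A linear estimator of the raw responses must then use so few of them that it is unlikely to meet an outlier. This explains the term $\psi(\epsilon)$ in our main result.

\begin{thm}\label{thm:exact}
Under \eqref{eq:assume}, for every $d\ge1$,
\[
\Rlin\asymp\psi(1/n)+\epsilon^2+\min\bigl\{L^6n^{-8/d},\,\psi(\epsilon)\bigr\}.
\]
\end{thm}

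\begin{cor}\label{cor:eight}
Fix $\beta>1$, $L_0\ge1$ and $\lambda\in[0,1)$, and let $L=L_0p^\lambda$. The ratio $\Rlin/R^*$ stays bounded as $n\to\infty$, uniformly over $\epsilon\in[0,1/4]$, if and only if
\[
\beta\,(d-8+6\lambda)\le(4-2\lambda)\,d .
\]
Otherwise it grows like a power of $n$ at $\epsilon=n^{-1/2}$. The condition holds for all $\beta>1$ exactly when $d\le8-6\lambda$.
\end{cor}

\begin{rem}
For example, take $L$ fixed, $d=16$, $\beta=24$ and $\epsilon=n^{-1/2}$. Then $R^*\asymp n^{-3/4}$ and $\Rlin\asymp n^{-1/2}$. Hence no choice of bin size, bandwidth, kernel or polynomial degree makes Theorem~3 of \citet{du2018} true in all dimensions. If $\lambda>5/6$, a polynomial gap already occurs for $d=3$ and large $\beta$.
\end{rem}

\begin{rem}
The Sobolev classes of \citet{du2018} constrain only the derivatives of order $\beta$. For $\beta\ge3$ they contain every multiple of $x_1x_2$. Taking $a=p^{1-\gamma}/k$ shows that, over those classes with $d\ge2$, every linear post-processing with $k\ge2$ has risk at least $cn^{-(2+6\gamma)/d}$.
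\end{rem}

\subsection{Arbitrary Post-processing under Balanced Outliers}

The \emph{balanced risk} is defined like the risk, except that each $Q_i$ must give mass at most $1/2$ to each of $(-\infty,f(x_i))$ and $(f(x_i),\infty)$. An estimator is \emph{$k$-binned} if it depends on the data only through the multiset of responses in each bin of side $k$. In this subsection $L\ge1$ is fixed, and constants and $n_0$ may depend on it.

\begin{thm}\label{thm:balanced}
Assume \eqref{eq:assume} and $d\ge2$. For every $2\le k\le p$, every $k$-binned estimator has balanced risk at least
\[
c\,\min\{\epsilon,\ k/p,\ p^{-\gamma}\}^2 .
\]
\end{thm}

\begin{thm}\label{thm:balanced-rate}
Assume \eqref{eq:assume} with $L$ fixed, and let $d\ge1$. The smallest balanced risk over all estimators is of order $n^{-2\beta/(2\beta+d)}$. The smallest balanced risk over all $k\ge2$ and all $k$-binned estimators is of order
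\[
n^{-\frac{2\beta}{2\beta+d}}+\min\{\epsilon^2,\,n^{-2/d}\}.
\]
\end{thm}

\begin{rem}
Lemma~1 of \citet{du2018} bounds the binning error by the oscillation of $f$ in a bin, which is of order $w$. By Theorem~\ref{thm:balanced}, balanced outliers turn this into a real loss of information whenever $d,k\ge2$ and $w\le\min\{\epsilon,p^{-\gamma}\}$. The two hypotheses in the proof are parallel affine functions.
\end{rem}

\appendix
\section{Proofs}

\subsection{Useful Lemmas}

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$ and $e_{-1}=0$. For $0<\alpha<\pi/2$, let $\mathcal S_\alpha=\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|<\alpha\}$. This sector is convex and closed under sums and reciprocals.

\begin{lem}\label{lem:sector}
If $o_1,\dots,o_N\in\mathcal S_\alpha$ and $1\le j\le N$, then $e_j(o)\ne0$ and $e_{j-1}(o)/e_j(o)\in\mathcal S_\alpha$.
\end{lem}

\begin{proof}
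Let $P(x)=\prod_i(x+o_i)$. By the Gauss--Lucas theorem, the roots of $P^{(N-j)}$ are $-\rho_1,\dots,-\rho_j$ with $\rho_l\in\mathcal S_\alpha$. Hence $(N-j)!\,e_j=P^{(N-j)}(0)\neq0$. The logarithmic derivative of $P^{(N-j)}$ at zero is $(N-j+1)e_{j-1}/e_j=\sum_l1/\rho_l\in\mathcal S_\alpha$.
\end{proof}

Let $\xi_{(1)}\le\dots\le\xi_{(s)}$ be standard normal order statistics. The middle ranks are $r_-=\lfloor(s+1)/2\rfloor$ and $r_+=\lceil(s+1)/2\rceil$.

\begin{lem}\label{lem:order}
(a) For every $N>0$ we have $\E|\xi_{(r_\pm)}|^N\le\E|\xi_1|^N$. Also, $\nu_s\le\nu_3<1$ for $s\ge3$.

(b) For an absolute constant $C$ and all admissible $l$,
\[
\E[\xi_{(l+1)}-\xi_{(l)}]\le\frac{Cs}{l(s-l)},
\qquad
\Var(\xi_{(l)})\le\frac Cl+\frac C{s+1-l}.
\]
\end{lem}

\begin{proof}
(a) The variables $|\xi_{(r_-)}|$ and $|\xi_{(r_+)}|$ have the same law. The average of the densities of $\xi_{(r_-)}$ and $\xi_{(r_+)}$ is proportional to $\phi\cdot(\Phi(1-\Phi))^{\lceil s/2\rceil-1}$. Since $\Phi(1-\Phi)$ is strictly decreasing in $|y|$, every absolute moment strictly decreases as $\lceil s/2\rceil$ increases.

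(b) We use $\phi\ge c\,\Phi(1-\Phi)$. The expected spacing is
\[
\binom sl\int\Phi^l(1-\Phi)^{s-l}\,dy\le C\binom sl\int_0^1u^{l-1}(1-u)^{s-l-1}\,du=\frac{Cs}{l(s-l)} .
\]
The same inequality shows that $\Phi^{-1}(u)$ is a Lipschitz function of $\log(u/(1-u))$. For $U\sim\mathrm{Beta}(l,s+1-l)$, the variance of $\log(U/(1-U))$ is $\sum_{i\ge l}i^{-2}+\sum_{i\ge s+1-l}i^{-2}$. This proves the second bound.
\end{proof}

\begin{lem}\label{lem:smoother}
If $w/h$ is smaller than a suitable constant, steps 3 and 4 of Algorithm~\ref{alg} define a linear map $S$ with the following properties.
\begin{enumerate}
\item[(a)] On each cube $B$, we have $|Sv|\le C\max_{j:\,\mathrm{bin}\ j\subset B}|v_j|$.
\item[(b)] $\|S\bar g-g\|_\infty\le CLh^\beta$ for $g\in\Lambda(\beta,2L)$.
\item[(c)] If the $\zeta_j$ are independent and centered with variance at most $\sigma^2$, then $\E\norm{S\zeta}_2^2\le C\sigma^2(w/h)^d$.
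\end{enumerate}
\end{lem}

\begin{proof}
Rescale $B$ to the unit cube. The bins inside it cover all but an $O(w/h)$ fraction of its volume. The regressors are bin averages of monomials, so their normalized Gram matrix is within $O(w/h)$ of the $L_2$ Gram matrix of the monomials. The latter is positive definite. Therefore $(Sv)(x)=\sum_jW_j(x)v_j$, where the sum has at most $(h/w)^d$ terms and $|W_j(x)|\le C(w/h)^d$. This gives (a) and (c). For (b), note that $S\bar P=P$ on $B$ for the Taylor polynomial $P$ of $g$ at a point of $B$, and apply (a) to $\bar g-\bar P$.
\end{proof}

The last lemma collects two standard lower bounds.

\begin{lem}\label{lem:standard}
Let $L\ge1$ and $N\ge1$. An estimator that uses the responses at a fixed set of at most $N$ design points has risk at least $c\,\psi(1/N)$, even on uncontaminated data. Every estimator has risk at least $\epsilon^2/4$.
\end{lem}

\begin{proof}
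Let $H=\lceil K(L^2N)^{1/(2\beta+d)}\rceil$ for a large constant $K$. Place a smooth bump of height $cLH^{-\beta}$ in each of the $H^d$ cubes of side $1/H$. The Varshamov--Gilbert bound gives $2^{H^d/8}$ sums of bumps in $\Lambda(\beta,L)$ whose squared distances are at least $cL^2H^{-2\beta}\asymp\psi(1/N)$. Wherever the design points lie, the pairwise Kullback--Leibler divergences are at most $NL^2H^{-2\beta}\le K^{-2\beta-d}H^d$. Fano's inequality \citep[Chapter~2]{tsybakov2009} gives the first claim.

The second is the two-point argument of \citet{chen2018}. The function $(1-\epsilon)\max\{\phi(y),\phi(y-\epsilon)\}$ has integral at most one. Any probability density above it is a possible response density for both $f\equiv0$ and $f\equiv\epsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

\paragraph{Part (a).}
By Taylor's theorem and scaling, it suffices to bound the $N$th derivative of $t\mapsto M(t\theta)$ by $C_N$ when $\norm\theta_\infty=1$ and $|t|\le1$. We treat each middle rank $r\in\{r_-,r_+\}$ separately. The plan is to realize the order statistic as the solution of a differential equation whose coefficients are controlled uniformly in $s$.

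Let $G(t,\cdot)$ be the distribution function of the $r$th smallest entry of $t\theta+\xi$. Put $u_i=\Phi(y-t\theta_i)$ and $o_i=u_i/(1-u_i)$, and let $o_{-i}$ be the vector $o$ with its $i$th entry removed. Then $G(t,y)$ is the probability that at least $r$ of $s$ independent events with probabilities $u_i$ occur. Its derivative in $u_i$ is the probability that exactly $r-1$ of the other events occur, namely $e_{r-1}(o_{-i})\prod_{l\ne i}(1-u_l)$. Divide these derivatives by the common factor $e_{r-1}(o)\prod_l(1-u_l)$, and use $e_{r-1}(o)=e_{r-1}(o_{-i})+o_ie_{r-2}(o_{-i})$. This gives
\[
v(t,y):=-\frac{\partial_tG}{\partial_yG}=\frac{\sum_i\theta_iW_i}{\sum_iW_i},
\qquad
W_i=\frac{\phi(y-t\theta_i)}{1-u_i}\Bigl(1+o_i\,\frac{e_{r-2}(o_{-i})}{e_{r-1}(o_{-i})}\Bigr)^{-1}.
\]
For real arguments the $W_i$ are positive, so $|v|\le1$.

Next we continue $v$ to complex arguments. Let $x$ be real and $|\zeta|\le c_0/(1+|x|)$, where $c_0$ is a small absolute constant. Then $\phi(x+\zeta)/\phi(x)=e^{-x\zeta-\zeta^2/2}=1+O(c_0)$. The Mills bound $\phi(x)\le(1+|x|)\min\{\Phi(x),1-\Phi(x)\}$ now gives
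\[
|\Phi(x+\zeta)-\Phi(x)|\le2|\zeta|\phi(x)\le2c_0\min\{\Phi(x),1-\Phi(x)\}.
\]
Thus $\Phi/(1-\Phi)$ and $\phi/(1-\Phi)$ are analytic on this disc and take values in $\mathcal S_{\pi/12}$.

Fix a real point $(t,y)$ with $|t|\le1$, and consider the complex polydisc of radius $c_0/(4+2|y|)$ about it. Each argument $y-t\theta_i$ stays in a disc of the above kind. By Lemma~\ref{lem:sector}, the bracket in $W_i$ lies in $\mathcal S_{\pi/6}$, so $W_i\in\mathcal S_{\pi/4}$. It follows that $|\sum_iW_i|\ge\sum_i|W_i|/\sqrt2$. Hence $v$ is analytic on the polydisc and $|v|\le\sqrt2$ there. Cauchy's estimates yield
\begin{equation}\label{eq:cauchy}
|\partial_t^a\partial_y^bv(t,y)|\le C_{a,b}(1+|y|)^{a+b},
\end{equation}
with constants that do not depend on $s$, $r$ or $\theta$.

Finally, solve $Y'(t)=v(t,Y(t))$ with $Y(0)=\xi_{(r)}$. Since $v$ is smooth and bounded, the solution exists, and $|Y(t)-Y(0)|\le1$ for $|t|\le1$. By the definition of $v$, the quantity $G(t,Y(t))$ is constant in $t$, and therefore uniform on $(0,1)$. So $Y(t)$ has distribution function $G(t,\cdot)$. By \eqref{eq:cauchy},
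\[
|Y^{(N)}(t)|=\bigl|\bigl((\partial_t+v\,\partial_y)^{N-1}v\bigr)(t,Y(t))\bigr|\le C_N(1+|\xi_{(r)}|)^{N-1}.
\]
By Lemma~\ref{lem:order}(a), the expectation of the right side is bounded in terms of $N$ alone. Differentiating under the expectation completes the proof.

\paragraph{Part (b).}
The function $M$ is odd and invariant under permutations, and $M(\theta+t\mathbf 1)=M(\theta)+t$. This gives the claims for even $l$ and for $l=1$. It also shows that $M_3$ is a symmetric cubic form with $M_3(\theta)=M_3(\theta-\bar\theta\mathbf 1)$. On the hyperplane $\sum_i\theta_i=0$, every symmetric cubic form is a multiple of $\sum_i\theta_i^3$. So $M_3$ has the stated shape for some constant $\kappa_s$.

To find this constant, take $\theta=(1,0,\dots,0)$. The derivative in $t$ of the expected $r$th order statistic of $t\theta+\xi$ is the probability that the first entry has rank $r$. This probability equals
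\[
\int\phi(y-t)\binom{s-1}{r-1}\Phi(y)^{r-1}(1-\Phi(y))^{s-r}\,dy=\frac1s\,\E\,e^{t\xi_{(r)}-t^2/2}.
\]
Two more derivatives at zero give $6M_3(\theta)=(\nu_s-1)/s$. On the other hand, $s^{-1}\sum_i(\theta_i-\bar\theta)^3=(s-1)(s-2)/s^3$. The formula for $\kappa_s$ follows, and Lemma~\ref{lem:order}(a) gives its lower bound.

\paragraph{Part (c).}
Let $Z=\median(\theta+\xi)$, and let $\mu\in[-1,1]$ solve $s^{-1}\sum_i\Phi(\mu-\theta_i)=1/2$. For $t\in[0,1]$, the expected fraction of entries above $\mu+t$ is at most $1/2-\phi(3)t$. The same holds for entries below $\mu-t$. Hoeffding's inequality gives $\prob(|Z-\mu|>t)\le2e^{-cst^2}$ for these $t$. Also $|Z-\mu|\le2+|\median(\xi)|$, so $\E(Z-\mu)^4\le C$. Integrating the tail over $[0,1]$ and using Cauchy--Schwarz on the event $|Z-\mu|>1$, we get $\E(Z-\mu)^2\le C/s$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Since $\beta>1$ and $L\le p$, the product $ph$ is at least a constant times a positive power of $p$. Hence $w/h\to0$, and Lemma~\ref{lem:smoother} applies. Put $\Delta=dLw$, which bounds $|f(x_i)-f(c_j)|$ in bin $j$. Since $L\le p^{1-\gamma}$ and $k$ is at most polylogarithmic, we have $\Delta\le1/s$ for large $n$.

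\paragraph{The effect of outliers.}
Generate clean responses $f(x_i)+\xi_i$, and replace each independently with probability $\epsilon$. Let $z_j^\circ$ be the clean median of bin $j$, so that $\E z^\circ=F(f)$. Let $s_j$ be the number of replacements in the bin. Define $\tilde z_j=z_j$ if $s_j\le s/3$, and $\tilde z_j=z_j^\circ$ otherwise. These variables are independent.

If $\epsilon\le1/p$, then $\prob(\tilde z\ne z)\le n2^sp^{-s/3}$, which tends to zero because $s/3=4^d/3>d$. If $\epsilon>1/p$, Hoeffding's inequality gives $\prob(\tilde z\ne z)\le ne^{-s/72}$, which also tends to zero.

Condition on the set of replacements, and suppose that $s_j\le s/3$. Changing $s_j$ entries moves each order statistic by at most $s_j$ ranks. So both $\tilde z_j-f(c_j)$ and $z_j^\circ-f(c_j)$ lie in
\[
\bigl[\,\xi_{(r_--s_j)}-\Delta,\ \ \xi_{(r_++s_j)}+\Delta\,\bigr],
\]
where the order statistics are those of bin $j$. The two ranks lie in $[s/6,\,s+1-s/6]$. By Lemma~\ref{lem:order}(b), the interval has expected length at most $C(s_j+1)/s$. By symmetry and the same lemma, each endpoint has second moment at most $C(1/s+s_j^2/s^2)$. Moreover, $\tilde z_j=z_j^\circ$ when $s_j=0$ or $s_j>s/3$. Averaging over $s_j\sim\mathrm{Bin}(s,\epsilon)$ gives
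\[
|\E\tilde z_j-F(f)_j|\le C\epsilon,
\qquad
\Var(\tilde z_j)\le C(1/s+\epsilon^2).
\]
Since $(w/h)^d/s=1/(nh^d)\asymp\psi(1/n)$, Lemma~\ref{lem:smoother}(a,c) gives $\E\|S\tilde z-SF(f)\|_2^2\le C(\psi(1/n)+\epsilon^2)$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:stoch}
\norm{Sz-SF(f)}_2^2\le C\bigl(\psi(1/n)+\epsilon^2\bigr).
\end{equation}

\paragraph{The nonlinear bias.}
Put $D(f)=F(f)-\bar f$. We first claim that
\begin{equation}\label{eq:grad}
|\nabla M(\theta)\cdot u-\bar u|\le\norm u_\infty\norm\theta_2^2\qquad\text{if }\norm\theta_2\le1 .
\end{equation}
The function $\chi=\nabla\median\cdot u$ is defined almost everywhere. It is even, bounded by $\norm u_\infty$, and satisfies $\E\chi(\xi)=\bar u$. Therefore
\[
\nabla M(\theta)\cdot u=\E\chi(\theta+\xi)=\E\bigl[\chi(\xi)\cosh(\theta\cdot\xi)e^{-\norm\theta_2^2/2}\bigr].
\]
The factor multiplying $\chi(\xi)$ has mean one and variance $\cosh(\norm\theta_2^2)-1\le\norm\theta_2^4$. Cauchy--Schwarz proves \eqref{eq:grad}.

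In bin $j$, write $f(x_i)-f(c_j)=\theta_i+u_i$, where $\theta_i=\nabla f(c_j)\cdot(x_i-c_j)$. Then $\norm u_\infty\le CLw^{\min\{\beta,2\}}$. The vector $-\theta$ is a permutation of $\theta$, so $M(\theta)=\bar\theta=0$. On the segment from $\theta$ to $\theta+u$, the squared Euclidean norm is at most $s\Delta^2\le1$. Integrating \eqref{eq:grad} along this segment gives
\[
|D(f)_j|=|M(\theta+u)-M(\theta)-\bar u|\le CLw^{\min\{\beta,2\}}\,s\Delta^2 .
\]
If $\beta\le2$, this is at most $CLh^\beta$. If $\beta>2$ and $\epsilon\le1/p$, then $k=4$ and it is at most $CL^3p^{-4}$. If $\beta>2$ and $\epsilon>1/p$, it is at most $CLw^2\le C/p\le C\epsilon$.

Now write
\[
Sz-f=(Sz-SF(f))+SD(f)+(S\bar f-f).
\]
The theorem follows from \eqref{eq:stoch}, Lemma~\ref{lem:smoother}(a,b) and $L^2h^{2\beta}\asymp\psi(1/n)$. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Let $g=\check f-f\in\Lambda(\beta,2L)$. The map $F$ is continuous in the sup norm. So on the event \eqref{eq:stoch}, the definition of $\check f$ gives
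\[
\|SF(\check f)-SF(f)\|_2^2\le C\bigl(\psi(1/n)+\epsilon^2\bigr).
\]
Both $F(\check f)_j-F(f)_j$ and $\bar g_j$ lie between the minimum and the maximum of $g$ on bin $j$. If this bin is inside the cube $B$, it follows that
\[
|D(\check f)_j-D(f)_j|\le Cw\sup_B|\nabla g|\le C\,\frac wh\bigl(h^{-d/2}\norm g_{L_2(B)}+Lh^\beta\bigr).
\]
For the last step, replace $g$ by its Taylor polynomial on $B$ and use the equivalence of norms on polynomials of degree at most $\ell$. The errors in $g$ and $\nabla g$ are $O(Lh^\beta)$ and $O(Lh^{\beta-1})$.

By Lemma~\ref{lem:smoother}(a), summing over $B$ gives $\|S(D(\check f)-D(f))\|_2\le C(w/h)(\norm g_2+Lh^\beta)$. Together with Lemma~\ref{lem:smoother}(b), this yields
\[
\norm g_2\le\|SF(\check f)-SF(f)\|_2+CLh^\beta+C(w/h)\norm g_2 .
\]
For large $n$, the last term is at most $\norm g_2/2$. This proves the risk bound. Lemma~\ref{lem:standard} gives the matching lower bound on $R^*$. \qed

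\subsection{Proof of Theorem~\ref{thm:oneparam}}

Write $\hat f=g_0+Az$, $\rho=\sqrt r$ and $q(x)=x_1x_2$. Let $\norm A_{\mathrm{HS}}^2=\sum_{j\in[m]^d}\norm{g_j}_2^2$.

\paragraph{Step 1: The map $A$ cannot be large.}
Take $f=0$, and let $\zeta_j\sim N(0,1/s)$ be the mean of the noise in bin $j$. The vector $z-\zeta$ depends only on the deviations from the bin means, so it is independent of $\zeta$. Hence there is a fixed $g\in L_2$ with $\prob(\norm{g+A\zeta}_2\le\rho)\ge0.9$.

Let $\zeta'$ be an independent copy of $\zeta$, and let $X=\norm{A(\zeta-\zeta')}_2^2$. Then $\prob(X>4\rho^2)\le0.2$. The variable $X$ is a nonnegative combination of independent $\chi_1^2$ variables, with $\E X=2\norm A_{\mathrm{HS}}^2/s$ and $\E X^2\le3(\E X)^2$. If $A\ne0$, the Paley--Zygmund inequality gives $\prob(X>\E X/10)\ge0.27$. Thus $\E X\le40\rho^2$. Since $sm^d\le n$, we obtain
\begin{equation}\label{eq:HS}
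\norm A_{\mathrm{HS}}^2\le20s\rho^2,
\qquad
\norm{Au}_2\le5\rho\sqrt n\,\norm u_\infty\quad\text{for all }u .
\end{equation}

\paragraph{Step 2: The bias is small.}
Let $\E_t$ denote expectation under $f=taq$. Let $\theta^j$ be the vector with entries $a(q(x_i)-q(c_j))$ for $i$ in bin $j$. It has mean zero, and $\|\theta^j\|_\infty\le aw\le p^{-\gamma}$. By Lemma~\ref{lem:main}(c) and \eqref{eq:HS},
\[
\E_t\norm{A(z-\E_tz)}_2^2\le\frac Cs\norm A_{\mathrm{HS}}^2\le C\rho^2 .
\]
So $\norm{A(z-\E_tz)}_2\le C\rho$ with probability at least $1/2$. This event meets the event $\|\hat f-f\|_2\le\rho$. Therefore
\begin{equation}\label{eq:bias}
\norm{g_0+A\,\E_tz-taq}_2\le C\rho\qquad\text{for all }t\in[0,1].
\end{equation}

\paragraph{Step 3: Separating the powers of $t$.}
Put $v=(q(c_j))_j$, so that $\E_tz_j=tav_j+M(t\theta^j)$. Apply Lemma~\ref{lem:main}(a) with $N=\max\{4,\lceil d/(2\gamma)\rceil\}$. Each remainder is at most $Cp^{-\gamma N}\le Cn^{-1/2}$. By \eqref{eq:HS}, $A$ maps the vector of remainders to a function of norm at most $C\rho$. Hence \eqref{eq:bias} shows that the $L_2$-valued polynomial
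\[
t\longmapsto g_0+t\,a(Av-q)+\sum_{l=3}^{N-1}t^l\,A\bigl(M_l(\theta^j)\bigr)_j
\]
has norm at most $C\rho$ on $[0,1]$. By Lagrange interpolation at $N$ fixed points, each of its coefficients has norm at most $C\rho$.

We have $s\ge4$, and the computation before \eqref{eq:shrink} gives $M_3(\theta^j)=-6\kappa_s\tau^2a^3v_j$. Since $\kappa_s\ge c$ and $\tau\ge w^2/16$, the linear and cubic coefficients give
\[
a\norm{Av-q}_2\le C\rho,
\qquad
a^3w^4\norm{Av}_2\le C\rho .
\]
Finally, $a^3w^4\le a$ and $\norm q_2=1/3$. The triangle inequality yields $a^3w^4\le C\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:eight}}

\paragraph{Lower bound.}
Lemma~\ref{lem:standard} accounts for the first two terms. For $d=1$ we have $L^6n^{-8}\le n^{-2}\le\psi(1/n)$, so nothing more is needed. Assume $d\ge2$ and $\epsilon>0$.

If $k\ge2$, apply Theorem~\ref{thm:oneparam} with $a=L/k$. Its functions belong to $\Lambda(\beta,L)$, so the risk is at least $cL^6k^2p^{-8}\ge cL^6n^{-8/d}$.

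If $k=1$, let $N$ be the number of indices $i$ with $g_i\ne0$. Take every $Q_i=N(0,T^2)$, and condition on one of these $N$ responses, say $y_i$, being an outlier. Given the other responses, the event $\|\hat f-f\|_2^2\le r$ confines $y_i$ to an interval of length at most $2\sqrt r/\norm{g_i}_2$. Its probability tends to zero as $T\to\infty$. A finite risk therefore requires $(1-\epsilon)^N\ge0.9$, and hence $N\le1/\epsilon$. By Lemma~\ref{lem:standard}, the risk is at least $c\,\psi(\epsilon)$.

\paragraph{Upper bound.}
Theorem~\ref{thm:linear} suffices unless $\psi(\epsilon)\le L^6n^{-8/d}$. In that case $\psi(\epsilon)\le p^{-2}$. Take $k=1$, and retain every $b$th design point along each axis, where $b=\max\{1,\lceil(20\epsilon n)^{1/d}\rceil\}$. This leaves $N=\lfloor p/b\rfloor^d\asymp\min\{n,1/\epsilon\}$ points. Since $N\epsilon\le1/20$, none of them is an outlier with probability at least $0.95$.

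Fit polynomials to these points by least squares on cubes of side $h=1/\lceil(L^2N)^{1/(2\beta+d)}\rceil$. Here $Nh^d\asymp1/\psi(1/N)\to\infty$. The proof of Lemma~\ref{lem:smoother} therefore applies, with point values in place of bin averages and $b/p$ in place of $w$. On clean data the mean squared error is at most
\[
C\Bigl(L^2h^{2\beta}+\frac1{Nh^d}\Bigr)\le C\bigl(\psi(1/n)+\psi(\epsilon)\bigr).
\]
Markov's inequality completes the proof of the theorem.

\paragraph{The corollary.}
For $L=L_0p^\lambda$, the ratio $L^6p^{-8}/\psi(1/n)$ is bounded exactly when $(6\lambda-8)(2\beta+d)\le2d(\lambda-\beta)$. This is the stated condition. If it fails, take $\epsilon=n^{-1/2}$. Then $R^*\asymp\psi(1/n)$, and both terms in the minimum exceed $\psi(1/n)$ by a power of $n$. \qed

\subsection{Proof of Theorem~\ref{thm:balanced}}

Assume $\epsilon>0$. Let $K\ge3$ be a large constant, and put
\[
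\eta=\tfrac1{12}\min\{\epsilon,\,k/p,\,p^{-\gamma}\},
\qquad \delta=\eta/K,
\qquad k'=\lfloor k/2\rfloor .
\]
The two hypotheses are $f_\sigma(x)=\delta(2px_1/k'+\sigma)$ for $\sigma\in\{0,1\}$. Both lie in $\Lambda(\beta,1)$, and $\norm{f_1-f_0}_2=\delta$. We construct priors on balanced outlier distributions under which the binned data have almost the same law.

\paragraph{Step 1: Groups.}
Let $J=\min\{k^{d-1},\lceil d/\gamma\rceil\}$. Then
\begin{equation}\label{eq:small}
n\eta^{J+1}\le Cp^{-\gamma}.
\end{equation}
This is clear if $J=\lceil d/\gamma\rceil$. Otherwise $k$ is bounded, so $\eta\le C/p$, and $J\ge2^{d-1}\ge d$.

In each bin, split the $k$ values of the first index into residue classes modulo $k'$. Each class has two or three elements. Split the $k^{d-1}$ values of the remaining indices into sets of size between $J$ and $2J$. A \emph{group} is the product of a class and one of these sets. It consists of $b\in\{2,3\}$ layers, each with between $J$ and $2J$ points. The number of possible group shapes is bounded.

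The multisets of responses in the groups determine those in the bins, so we may reveal the former. Fix a group, and let $l(i)\in[b]$ be the layer of the point $i$. After subtracting a constant that does not depend on $\sigma$, we have $f_\sigma(x_i)=(2l(i)+\sigma)\delta$.

\paragraph{Step 2: Balanced response distributions.}
Let $G$ be the measure with density $(1-\epsilon)\max_{0\le\theta\le9\delta}\phi(y-\theta)$. It is symmetric about $9\delta/2$. Its mass is $(1-\epsilon)(1+9\delta\phi(0))\le1-\epsilon/2$.

Put $t_l=(2l+3/2)\delta$ for $0\le l\le b$, so that $t_{l(i)-1}<f_\sigma(x_i)<t_{l(i)}$. Complete $G$ to a probability measure $P^\circ$ by adding equal atoms at $t_0$ and $t_b$. Each atom has mass at least $\epsilon/4$. For $l\in[b]$, let $U_l$ be the unit mass at $t_{l-1}$ minus the unit mass at $t_l$. Given signs $\omega=(\omega_{il})_{l\ne l(i)}$, define
\[
P_i=P^\circ+\eta\sum_{l=1}^bY_{il}U_l,
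\qquad
Y_{il}=\begin{cases}
l-l(i)+\omega_{il}/3,& l\ne l(i),\\[2pt]
(1-\epsilon)\phi(0)\bigl(9/2-2l(i)-\sigma\bigr)/K,& l=l(i).
\end{cases}
\]
Note that $|Y_{i,l(i)}|\le1/K\le1/3$ and $|Y_{il}|\le7/3$. The atom of $P_i$ at an interior point $t_l$ has mass $\eta(Y_{i,l+1}-Y_{il})\ge\eta/3$. Each outer atom has mass at least $\epsilon/4-7\eta/3\ge0$. Thus $P_i$ is a probability measure, and $P_i\ge G\ge(1-\epsilon)N(f_\sigma(x_i),1)$.

For $\theta\in(t_{l-1},t_l)$ we have
\[
P_i((-\infty,\theta])=\tfrac12+(1-\epsilon)\phi(0)(\theta-9\delta/2)+\eta Y_{il}.
\]
This equals $1/2$ at $\theta=f_\sigma(x_i)$. Hence, for every $\omega$, the measure
\[
Q_i=\epsilon^{-1}\bigl(P_i-(1-\epsilon)N(f_\sigma(x_i),1)\bigr)
\]
is a balanced outlier distribution.

\paragraph{Step 3: The law of the multiset.}
This law is determined by the average of $\bigotimes_iP_i$ over permutations of the coordinates. Expanding the product, we can write this average as
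\begin{equation}\label{eq:sym}
\sum_{\alpha\in\mathbb Z_{\ge0}^b}\eta^{|\alpha|}\,\Psi_\alpha(Y)\,\Pi_\alpha .
\end{equation}
Here $\Psi_\alpha(Y)$ is the coefficient of $X^\alpha$ in the polynomial $\prod_i(1+\sum_lY_{il}X_l)$. The signed measure $\Pi_\alpha$ is the symmetrized product that has $\alpha_l$ factors $U_l$ for each $l$ and all other factors equal to $P^\circ$. It depends on neither $\sigma$ nor $\omega$. The number of nonzero terms, the coefficients $\Psi_\alpha(Y)$ and the total variation norms of the $\Pi_\alpha$ are all bounded by constants.

\paragraph{Step 4: Matching the terms of order at most $J$.}
Let $\Psi^\sigma(\omega)$ be the vector $(\Psi_\alpha(Y))_{1\le|\alpha|\le J}$. Let $\Psi^*(\omega)$ be the same vector with every $Y_{i,l(i)}$ replaced by zero. It depends only on $J$ and the shape of the group. We claim that its entries and the constant $1$ are linearly independent functions of $\omega$.

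Indeed, $\Psi_\alpha^*$ is a multilinear polynomial in $\omega$ of degree at most $|\alpha|$. Each of its monomials of degree $|\alpha|$ has exactly $\alpha_l$ factors $\omega_{il}$ with second index $l$, for each $l$. At least one such monomial occurs, with coefficient $3^{-|\alpha|}$. To obtain it, choose for each $l$ a set of $\alpha_l\le J$ points in layer $l+1$, counting layers cyclically. This monomial occurs in no $\Psi^*_{\alpha'}$ with $\alpha'\ne\alpha$ and $|\alpha'|\le|\alpha|$. Distinct multilinear monomials are linearly independent on the sign cube. So in a linear relation, a term with the largest $|\alpha|$ cannot cancel. This proves the claim.

Consequently, $\Psi^*$ has a nonsingular covariance matrix under uniform signs. Let $\mu_\sigma$ and $\Gamma_\sigma$ be the mean and covariance of $\Psi^\sigma$ under uniform signs. We have $\Psi^\sigma=\Psi^*+O(1/K)$ uniformly in $\omega$. For large $K$, the matrix $\Gamma_1^{-1}$ is therefore bounded, and $\mu_0-\mu_1=O(1/K)$.

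Under $\sigma=0$, draw $\omega$ uniformly. Under $\sigma=1$, draw it with density
\[
1+(\mu_0-\mu_1)^\top\Gamma_1^{-1}\bigl(\Psi^1(\omega)-\mu_1\bigr)
\]
relative to the uniform law. This function has mean one and equals $1+O(1/K)$, so it is a probability density once $K=K(d,\gamma)$ is large. Under it, $\Psi^1$ has mean $\mu_0$.

\paragraph{Step 5: Conclusion.}
After averaging \eqref{eq:sym} over $\omega$, all terms with $|\alpha|\le J$ agree under the two hypotheses. The two laws of the multiset are thus within $C\eta^{J+1}$ in total variation. Draw the signs independently for different groups. By \eqref{eq:small}, the two laws of all the binned data are within $Cp^{-\gamma}$, which is less than $0.8$ for large $n$.

A $k$-binned estimator with balanced risk below $\delta^2/4$ would identify $\sigma$ with error probability at most $0.1$ under each mixture. That requires total variation at least $0.8$, a contradiction. \qed

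\subsection{Proof of Theorem~\ref{thm:balanced-rate}}

Uncontaminated data are balanced, so Lemma~\ref{lem:standard} gives the lower bound $cn^{-2\beta/(2\beta+d)}$ for all estimators. For $d\ge2$, Theorem~\ref{thm:balanced} gives the additional lower bound $c\min\{\epsilon^2,p^{-2}\}$ for binned estimators. For $d=1$, this term is smaller than the first.

The estimator of Theorem~\ref{thm:nonlinear} is $k$-binned with $k\ge4$, and its risk is at most $C(n^{-2\beta/(2\beta+d)}+\epsilon^2)$. It remains to construct, for $k\in\{1,3\}$, a $k$-binned estimator with balanced risk at most
\begin{equation}\label{eq:target}
C\bigl(n^{-\frac{2\beta}{2\beta+d}}+(k-1)^2p^{-2}\bigr).
\end{equation}

Use the cubes $B$ of Algorithm~\ref{alg}. Divide each into a constant number of equal subcubes, so small that every polynomial $P$ of degree at most $\ell$ oscillates by at most $\frac12\sup_B|P|$ on each subcube. Each subcube contains of order $N=nh^d$ of the centers $c_j$. Define
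\[
V(P)=\max_{B'}\bigl|\median\{z_j-P(c_j):c_j\in B'\}\bigr|,
\]
where $B'$ ranges over the subcubes of $B$.

Let $P_0$ be the Taylor polynomial of $f$ on $B$. For any $P$, there is a subcube on which $P-P_0$ has constant sign and absolute value at least $\frac12\sup_B|P-P_0|$. Hence
\[
\sup_B|P-P_0|\le2\bigl(V(P)+V(P_0)\bigr).
\]
In particular, the continuous function $V$ has a minimizer $\hat P$, and $\sup_B|\hat P-P_0|\le4V(P_0)$. Our estimator $\hat f$ equals $\hat P$ on $B$, clipped to $[-L,L]$.

Choose $\Delta'=C(h^\beta+(k-1)/p)$ so that $|f(x_i)-P_0(c_j)|\le\Delta'$ whenever $c_j\in B$ and $i$ is in bin $j$. Since the outliers are balanced, for $t\in[0,1]$,
\[
\prob\bigl(y_i\le P_0(c_j)+\Delta'+t\bigr)\ge\tfrac12+\tfrac34\phi(1)\,t .
\]
The same bound holds for $z_j$. Indeed, if an odd number of independent events each have probability at least $u\ge1/2$, then a majority of them occur with probability at least $u$. The corresponding bound for the lower tail holds by the same argument. Hoeffding's inequality now gives
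\[
\prob\bigl(V(P_0)>\Delta'+t\bigr)\le Ce^{-cNt^2}\qquad\text{for }t\in[0,1].
\]
Because of the clipping, it follows that $\E\sup_B|\hat f-f|^2\le C(\Delta'^2+1/N)$. Integrating over the cubes and applying Markov's inequality proves \eqref{eq:target}. \qed

\end{document}
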